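# A Sharp Shell–Core Law for Wide Homogeneous Networks and the Activation Energy of Grokking

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo et al. (2026) describe grokking as a passage from a shell of memorizing solutions to a core of generalizing ones. We determine how far the geometry of a deep network can obstruct this passage. Consider depth $L\ge3$, positively homogeneous activations, a convex loss, and hidden widths of order $(k+2)n^2$ for $n$ samples. We prove that every $k$-dimensional family of solutions of radius below $\rho$ contracts to a point, through solutions, within the radius $\rho'$ given by
$$(\rho')^{2q}=\rho^{2q}+\rho_*^{2q},\qquad q=\frac{L}{L-2},$$
where $\rho_*$ is the least radius of a solution. No width improves this law. It is optimal for every $k$ in networks with a linear embedding and one ReLU layer, and for $k=0$ in networks with ReLU in every hidden layer.

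We then consider wide bias-free networks with hinge loss and a small $\ell_2$ coefficient $\lambda$. On every realizable task with bounded inputs, the barriers on the way to generalization are $O(\lambda n^{-2/(L(L-2))})$ with high probability. For embedding networks this order is attained on every such task with zero class means, once each example carries a random identifier. These tasks include any nonconstant bit of the product in any finite group. At depth three, under isotropic noise of temperature $T\to0$, their mean grokking time is $\exp(\Theta(\lambda n^{-2/3})/T)$.

## 1 Introduction

A network can fit its training set long before it predicts well on new data (Power et al., 2022). A common explanation is that the first solution found has a large norm, and that regularization slowly replaces it with a smaller one (Varma et al., 2023; Boursier et al., 2025).

Luo et al. (2026) state this explanation geometrically: memorizing solutions form a shell around a generalizing core. They reduce late-stage Adam to a diffusion with isotropic noise and derive a transition time proportional to $\log(\rho_M/\rho_G)/(\eta\lambda)$, where $\rho_M,\rho_G$ are the two radii and $\eta$ is the learning rate. Their derivation assumes that a deterministic trajectory leads from the shell to the core. Whether such a route exists is a question about the topology of the solution set.

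Two cases are understood. Wide two-layer networks with weight decay have connected sublevel sets (Haeffele and Vidal, 2017; Kim et al., 2025). So do suitable deep networks without regularization (Nguyen, 2019). Depth and weight decay together create non-global minima even in linear networks (Wang and Jacot, 2024). The model of Luo et al. is in this last case, because its embedding is a third trained layer.

Section 3 gives the exact worst-case obstruction at every depth. Section 4 derives its dependence on the sample size and the resulting transition time. Section 5 treats group tasks and compares with the literature. All proofs are in the appendix. Our contributions are as follows.

1. **Sharp Shell–Core Law.** In wide homogeneous networks with a convex loss, a hole in the solution set closes once $\rho^{2q}$ has grown by $\rho_*^{2q}$. For embedding networks this is optimal in every dimension (Theorems 1 and 2).

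2. **Sample-Size Law for the Activation Energy.** For wide bias-free networks with hinge loss and small $\lambda$, the barriers to generalization on a realizable task are $O(\lambda n^{-2/(L(L-2))})$. Embedding networks attain this order on every realizable task with zero class means and identifiers (Theorems 3 and 4).

3. **Activated Transition Time.** On those tasks, the low-temperature isotropic diffusion has an exponentially long mean grokking time, and we determine its exponent up to constant factors (Theorem 5).

## 2 Notations

**Data and Network.** The training set is $(x_i,y_i)_{i\le n}$. A network of depth $L\ge2$ has $m_l$ channels in layer $l$. The values of channel $j$ over the training set form a vector $z^l_j\in\mathbb R^{n_l}$, where
$$z_j^l=\sigma_l\Big(\sum_{i,h}W^l_{jih}\,S^l_h z_i^{l-1}+b^l_j\mathbf 1\Big).$$
The inputs $z^0_i$ and the linear maps $S_h^l$ are fixed. Activations act entrywise and satisfy $\sigma_l(ct)=c\,\sigma_l(t)$ for $c\ge0$. The last one is the identity, and $f_\theta$ is the output. Biases are optional, and $\|\theta\|$ is the Euclidean norm of all weights and biases. Put
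$$N=\max_{1\le l<L}\ n_l(n_l+1)/2 .$$

A *fully connected* network has $n_l=n$ and the single map $S=I$, so $2N=n(n+1)$. The definition also covers convolutions and the model of Luo et al., in which two maps $S^2_1,S^2_2$ look up two tokens in a shared table. An *embedding network* is a bias-free fully connected network whose first $L-2$ layers are linear and whose last hidden layer is ReLU.

**Losses and Solution Sets.** The empirical loss $\widehat{\mathscr L}$ is a finite, nonnegative, convex function of the training outputs. The true loss is $\mathscr L$. For a tolerance $\epsilon>0$, let
$$M=\{\widehat{\mathscr L}<\epsilon\},\qquad G=\{\mathscr L<\epsilon\},\qquad M_\rho=\{\theta\in M:\|\theta\|<\rho\}.$$
The *core radius* is $\rho_*=\inf_{M}\|\theta\|$. We do not restrict these sets to points reachable by a particular optimizer.

**Exponents and Norms.** Set $q=L/(L-2)$ and $a\oplus a'=(a^q+a'^q)^{1/q}$. For $L=2$ this means $\max(a,a')$. The singular values of a matrix $E$ are $\varsigma_1\ge\varsigma_2\ge\cdots$, and $\|E\|_r^r=\sum_i\varsigma_i^r$. Hölder's inequality for Schatten quasi-norms and the AM–GM inequality give the standard bound (see Dai et al., 2021)
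$$\sum_{l=1}^K\|W_l\|_F^2\ \ge\ K\,\|W_K\cdots W_1\|_{2/K}^{2/K}.\tag{1}$$

## 3 Shell–Core Topology

### 3.1 Contraction onto the Core

One statement covers both a penalty on the loss and a constraint on it.

**Theorem 1 (Shell–Core Law).** *Let $\ell$ be a convex function of the training outputs with values in $[0,\infty]$, and suppose that $\{\ell<\infty\}$ is open. For $\lambda>0$, put*
$$F(\theta)=\ell(f_\theta)+\tfrac\lambda2\|\theta\|^2,\qquad F_*=\inf F.$$
*Assume that all hidden widths are at least $(k+2)N$. Let $K$ be a compact metric space of covering dimension at most $k$. Then every continuous map $K\to\{F<a\}$ is homotopic within $\{F<a\oplus F_*\}$ to a constant map. The constant can be chosen with $F$ arbitrarily close to $F_*$.*

*In particular, for $L\ge3$, every continuous map $K\to M_\rho$ is null-homotopic in $M_{\rho'}$, where*
$$(\rho')^{2q}=\rho^{2q}+\rho_*^{2q}.\tag{2}$$

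The proof is in Appendices A.1 and A.2. In terms of persistent homology, filter parameter space by $F^q$. Then every bar of reduced homology in degree at most $k$ has length at most $F_*^q$, whatever the data.

**Remark 1.** At depth three, (2) reads $(\rho')^6=\rho^6+\rho_*^6$. The squared radius therefore needs to rise by at most $\rho_*^6/(3\rho^4)$, so an outer shell is easier to leave than an inner one. The path grows a small solution in unused channels. A fraction $t$ of that solution costs $t^{2/3}\rho_*^2$ and saves about $\frac23t\rho^2$. These have the same form as the surface and volume terms of a nucleating droplet.

### 3.2 Optimality at Every Width

**Theorem 2 (Sharpness of the Shell–Core Law).** *Let $L\ge3$. Consider either embedding networks with any $k\ge0$, or bias-free fully connected ReLU networks with $k=0$. Let $\rho,\rho_0,\delta>0$ satisfy $\rho^{2q}\ge(k+1)\rho_0^{2q}$. There are training inputs, a convex function $\widehat{\mathscr L}$ of the training outputs, and $\epsilon>0$ such that, at all hidden widths at least $k+2$:*

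1. *The core radius lies in $[\rho_0-\delta,\rho_0]$.*
2. *Some $k$-sphere of zero-loss networks, all of radius at most $\rho$, admits no null-homotopy in $M$ that stays below radius $(\rho^{2q}+\rho_0^{2q})^{1/(2q)}-\delta$.*

The proof is in Appendix A.3.

### 3.3 Widths Independent of the Sample Size

For paths, the width condition can be exchanged for an error term that involves neither $n$ nor the input dimension.

**Proposition 1 (Finite-Width Law).** *Consider bias-free fully connected networks with 1-Lipschitz activations and hidden widths at least $2m$. Let $F=\mathbb E\,\ell(f_\theta(x),y)+\frac\lambda2\|\theta\|^2$ be finite, where $\mathbb E|x|^2\le B^2$, and $\ell\ge0$ is convex and $\Lambda$-Lipschitz in its first argument. Any $\theta,\theta'$ are joined by a path on which $F\le\widetilde F(\theta)\oplus\widetilde F(\theta')$, where*
$$\widetilde F(\theta)=F(\theta)+\frac{(L-1)\Lambda B}{\sqrt m}\Big(\frac{\|\theta\|^2}{L}\Big)^{L/2}.$$

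The expectation may be empirical or over the population. The proof is in Appendix A.4.

## 4 Activation Energy and Solution Transition Analysis

In this section $L\ge3$, and networks are bias-free and fully connected, with scalar output and 1-Lipschitz activations. The samples are i.i.d. with labels $\pm1$. Both losses use the hinge $(1-yf_\theta(x))_+$, and $F=\widehat{\mathscr L}+\frac\lambda2\|\theta\|^2$. Define
$$H(\theta)=\inf_{\gamma}\max_{t}F(\gamma(t))-F(\theta),\qquad \Delta=\sup_\theta H(\theta),$$
where $\gamma$ ranges over paths from $\theta$ to $G$. We call $\Delta$ the *activation energy*.

### 4.1 Upper Bound for Every Task

A network that fits $n$ samples without generalizing must have a large radius. By Theorem 1, its well is then shallow.

**Theorem 3 (Upper Scaling Law of Activation Energy).** *Suppose that $|x|\le B$ almost surely, and that a network with the same depth and activations and with norm at most $\rho_G$ has $yf(x)\ge1$ almost surely. Let $\epsilon,\delta\in(0,1)$. There is $C=C(L,B,\epsilon,\delta)$ with the following property. If $n\ge C(1+\rho_G^{2L})$, $0<\lambda\le n^{-1/L}$, and all hidden widths are at least $n(n+1)$, then with probability at least $1-\delta$,*
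$$\Delta\le C\,\lambda\,\rho_G^{2q}\;n^{-\frac{2}{L(L-2)}}.$$

The proof is in Appendix A.5.

### 4.2 Matching Lower Bound

Call a distribution of $(s,y)\in\mathbb R^d\times\{\pm1\}$ a *centered task* if:

- $|s|\le1$, and both labels have positive probability;
- $\mathbb E[s\mid y]=0$ for both labels;
- some bias-free network with one hidden ReLU layer has $yf(s)\ge1$ almost surely.

To allow memorization at every sample size, we give each example an identifier. The input is $x=(s,e_\iota)\in\mathbb R^{d+D}$, where $\iota$ is independent of $(s,y)$ and uniform on $\{1,\dots,D\}$, with $D\ge n^3$. This is a discrete form of the nearly orthogonal noise used by Z. Xu et al. (2024).

**Theorem 4 (Two-Sided Scaling Law of Activation Energy).** *Fix a centered task, $L\ge3$, $\delta\in(0,1)$, and $0<\epsilon\le\frac12\min_y\mathbb P(y)$. There are $c,C,n_0>0$, depending only on these, such that for $n\ge n_0$ and $0<\lambda\le c\,n^{-1-1/L}$, embedding networks on inputs with identifiers satisfy the following with probability at least $1-\delta$.*

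1. *If all hidden widths are at least two, there is a network $\theta_M$ with zero training loss and $H(\theta_M)\ge c\,\lambda\, n^{-2/(L(L-2))}$.*
2. *If all hidden widths are at least $n(n+1)$, then*
$$c\,\lambda\,n^{-\frac2{L(L-2)}}\ \le\ \Delta\ \le\ C\,\lambda\,n^{-\frac2{L(L-2)}}.$$

The proof is in Appendix A.6.

**Remark 2.** The lower bound uses an invariant that does not depend on the width. At $\theta_M$, embedded examples of the same class have positive inner products. While this persists, the embedding must spend almost all of its norm on two memorizing directions. Losing the invariant and generalizing each require an additional embedding direction, and the cost of that direction is the barrier.

### 4.3 Solution Transition Time

Consider the isotropic diffusion
$$d\theta_t=-\nabla F(\theta_t)\,dt+\sqrt{2T}\,dW_t.\tag{3}$$
Up to a time change, this is the late-stage model of Luo et al. with their scalar preconditioning factor frozen at $\bar s$, so that $T=\eta\bar s/2$. Let $\theta_0$ have any nondegenerate Gaussian law, and let $\tau_G$ be the hitting time of $G$.

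**Theorem 5 (Scaling Law of Solution Transition Time).** *Fix the sample, the widths and $\lambda$. On the event of Theorem 3,*
$$\limsup_{T\to0}\,T\log\mathbb E\tau_G\le C\lambda\rho_G^{2q}\,n^{-\frac2{L(L-2)}}.$$
*On the event of Theorem 4(2),*
$$\lim_{T\to0}\,T\log\mathbb E\tau_G=\Delta\asymp\lambda\,n^{-\frac2{L(L-2)}}.$$

The proof is in Appendix A.7. It also shows that a run started uniformly in a small ball around $\theta_M$ stays outside $G$ for time $\exp(c'\lambda n^{-2/(L(L-2))}/T)$, for some $c'>0$, with probability tending to one. It classifies every training example correctly throughout that time.

**Remark 3.** At depth three, $\log\mathbb E\tau_G\asymp\lambda n^{-2/3}/(\eta\bar s)$. Thus the $1/(\eta\lambda)$ law can fail within the isotropic diffusion model itself. The cause is the embedding: without it, Theorem 1 with $L=2$ leaves no barrier.

## 5 Validation

### 5.1 Learning Tasks

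We check that group composition gives centered tasks. Let $\Gamma$ be a finite group, such as $S_5$ or $\mathbb Z_{127}$, and let $\chi:\Gamma\to\{\pm1\}$ be any nonconstant function. For independent uniform $g,h\in\Gamma$, put
$$s=2^{-1/2}\big(e_g-\mathbf 1/|\Gamma|,\ e_h-\mathbf 1/|\Gamma|\big),\qquad y=\chi(gh).$$
Given $gh$, each factor is uniform, so $\mathbb E[s\mid y]=0$.

If $|\Gamma|\ge3$, no two inputs are parallel. The functions $w\mapsto(w\cdot s)_+$ then have kinks on distinct hyperplanes and are linearly independent. Hence one ReLU layer interpolates any labels. If $|\Gamma|=2$, a multiple of $|s_1+s_3|-|s_1-s_3|$ does so.

### 5.2 Literature Validation

For $L=2$ and $k=0$, Theorem 1 recovers the connectivity result of Kim et al. (2025), although they need only $n+1$ neurons for scalar output. Proposition 1 is a deep counterpart of the shallow barrier estimates of Freeman and Bruna (2017) and Baturin (2026).

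The $1/\lambda$ time scale is proved for ridge regression by M. Xu et al. (2026), and for the drift along a solution manifold by Boursier et al. (2025). Our results concern the wells in which such a drift can stop. Ersoy and Wiesner (2026) observe activated escape in deep linear networks. Kozyrev et al. (2026) and Dong (2026) propose Eyring and nucleation models. To our knowledge, the sharp law (2) and the exponent $2/(L(L-2))$ have not appeared in this literature.

Several tools are borrowed:

- Sparsifying one layer through its Gram matrix follows Jacot et al. (2022). We make this continuous over families of networks.
- Interpolation between disjoint subnetworks is used by Kuditipudi et al. (2019), and neuron splitting by Şimşek et al. (2021).
- Varma et al. (2023) assign a power-law cost to a scaled circuit.
- Parkinson et al. (2025) study the Schatten cost of linear layers before a ReLU layer.
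- Proposition 1 uses Maurey's sampling argument.
- The passage from barriers to times is classical for smooth potentials (Freidlin and Wentzell, 2012; Holley et al., 1989). We include a proof because $F$ is not smooth.

**Discussions and Limitations.** Theorem 5 concerns the diffusion (3), not discrete Adam or SGD. Its limit is taken at fixed dimension, and its prefactors depend on the dimension. Its lower bound on the mean comes from an event of positive probability, and we do not show that a typical initialization is trapped. Theorem 4 uses identifiers and a bias-free, fully connected embedding, and it measures generalization by test loss. We do not know whether its exponent is attained when every hidden layer is ReLU.

## 6 Conclusions

In wide homogeneous networks with a convex loss, the shell contracts onto the core after an increase of at most $\rho_*^{2q}$ in $\rho^{2q}$, and this increase can be necessary. On centered tasks with identifiers, embedding networks have memorizing wells at every width. For wide networks and small $\lambda$, the activation energy of grokking on these tasks has order $\lambda n^{-2/(L(L-2))}$.

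## A Appendix

### A.1 Proof: Continuous Compression

Call a hidden channel *empty* if its incoming weights, bias and outgoing weights all vanish.

**Lemma 1.** *Let $F$ and $K$ be as in Theorem 1, at any widths. Every continuous map $K\to\{F<a\}$ is homotopic within $\{F<a\}$ to a map for which, in each hidden layer, all channels after the first $(k+1)N$ are empty.*

*Proof.* Treat the hidden layers in increasing order, ignoring channels that have already been emptied. Suppose that layer $l$ has $m>(k+1)N$ channels left. It suffices to empty channel $m$ on all of $K$.

At $\xi\in K$, let $w_j$ be the incoming weights and bias of channel $j$, let $u_j$ be its outgoing weights, and let $z_j$ be its value. Later layers depend on this layer only through $Q(\xi)=\sum_ju_jz_j^\top$. Its contribution to $\|\theta\|^2$ is $C(\xi)=\sum_j(|w_j|^2+|u_j|^2)$.

Take $c_j\ge0$ and vectors $v_j$, with $v_j=0$ whenever $c_j=0$. Replace $(w_j,u_j)$ by $(\sqrt{c_j}\,w_j,\ v_j/\sqrt{c_j})$, reading $0/0$ as $0$. By homogeneity, $Q$ and $C$ become
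$$Q_\xi(c,v)=\sum_jv_jz_j^\top,\qquad C_\xi(c,v)=\sum_j\Big(c_j|w_j|^2+\frac{|v_j|^2}{c_j}\Big).$$
The first is linear in $(c,v)$ and the second is convex. The original network corresponds to $(\mathbf 1,u)$. By compactness and the continuity of $\ell$ on its open domain, there is $\delta>0$ such that, for every $\xi$, the new network has $F<a$ whenever
$$\|Q_\xi(c,v)-Q(\xi)\|_F<\delta,\qquad C_\xi(c,v)<C(\xi)+\delta.\tag{4}$$

**Sparsifying at One Point.** Fix $\xi$. Let $Z$ and $U$ have columns $z_j$ and $u_j$, and put $\Sigma=ZZ^\top$. Minimize $\sum c_j|w_j|^2$ over $c\ge0$ subject to $\sum c_jz_jz_j^\top=\Sigma$. This linear program is feasible at $c=\mathbf 1$, is bounded below, and has at most $N$ independent equations. It therefore has an optimum with at most $N$ nonzero entries.

Put $v_j=c_jQ\Sigma^+z_j$. Since $Q=UZ^\top$ and $Z^\top\Sigma^+Z$ is an orthogonal projector,
$$\sum_j v_jz_j^\top=Q,\qquad\sum_j|v_j|^2/c_j=\operatorname{tr}(Q\Sigma^+Q^\top)\le\|U\|_F^2.$$
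This fixed pair $(c,v)$ thus satisfies (4) on a neighborhood of $\xi$.

**Patching.** By the dimension bound, there is a finite partition of unity $(\psi_\alpha)$ subordinate to these neighborhoods such that each point lies in at most $k+1$ of the closed supports. Let $(c^\alpha,v^\alpha)$ be the corresponding pairs. Move linearly from $(\mathbf 1,u(\xi))$ to $\sum_\alpha\psi_\alpha(\xi)(c^\alpha,v^\alpha)$. Convexity preserves (4). Throughout the motion, $|v_j|$ is at most a fixed multiple of $c_j$, so the network weights vary continuously.

**Emptying the Last Channel.** Channel $j$ is now empty on the open set
$$O_j=K\setminus\bigcup_{\alpha:\,c_j^\alpha>0}\operatorname{supp}\psi_\alpha .$$
These sets cover $K$ because $m>(k+1)N$. Take a partition of unity $(\chi_j)$ subordinate to them. For $t\in[0,1]$, add $\sqrt{t\chi_j}\,(w_m,u_m)$ to each channel $j<m$, and multiply channel $m$ by $\sqrt{1-t}$.

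Where $\chi_m>0$, channel $m$ is empty and nothing changes. Elsewhere $\sum_{j<m}\chi_j=1$, and every copy enters an empty channel. In both cases $Q$ and $C$ are unchanged, and channel $m$ is empty at $t=1$.

Incoming weights were only rescaled and copied. Hence channels emptied in earlier layers stay empty. ∎

### A.2 Proof: Shell–Core Law

Apply Lemma 1 to the given map, and let $a'<a$ be the maximum of $F$ on the compressed family. Choose $\theta_*$ with $F(\theta_*)$ so close to $F_*$ that $a'\oplus F(\theta_*)<a\oplus F_*$. By Lemma 1 for a single point, followed by a permutation, we may assume that $\theta_*$ uses only the last $N$ channels of each hidden layer. These are disjoint from the channels used by the family.

Let $\theta^{[t]}$ be obtained from $\theta$ by multiplying all weights by $t^{1/L}$ and the biases of layer $l$ by $t^{l/L}$. Its output is $tf_\theta$. For $\theta$ in the family, put
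$$\theta_t=\theta^{[1-t]}+\theta_*^{[t]}.$$
The hidden channels are disjoint, so $f_{\theta_t}=(1-t)f_\theta+tf_{\theta_*}$. The only shared parameter is the output bias, whose squared norm is convex. Using $t\le t^{2/L}$, we get
$$\|\theta_t\|^2\le(1-t)^{2/L}\|\theta\|^2+t^{2/L}\|\theta_*\|^2.$$
Since $\ell$ is convex and nonnegative,
$$F(\theta_t)\le(1-t)^{2/L}F(\theta)+t^{2/L}F(\theta_*)\le F(\theta)\oplus F(\theta_*).\tag{5}$$
The last step is Hölder's inequality with exponents $L/2$ and $q$. This homotopy ends at $\theta_*$.

For (2), take $\lambda=2$, and let $\ell$ be zero where $\widehat{\mathscr L}<\epsilon$ and infinite elsewhere. ∎

### A.3 Proof: Sharpness of the Shell–Core Law

Let the input and output dimensions be $k+2$.

**A Lower Bound on the Norm.** We define a matrix $Y(\theta)$, linear in the training outputs, such that
$$\|\theta\|^2\ge\mathcal R(Y(\theta)),\qquad\mathcal R(Y)=L\|Y\|_{2/L}^{2/L}.\tag{6}$$
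For embedding networks, use the inputs $\pm e_i$, and let $Y$ have columns $f_\theta(e_i)-f_\theta(-e_i)$. Then $Y=W_L\cdots W_1$, and (1) gives (6).

For ReLU networks with $k=0$, use the inputs $e_1,e_2$, and let $Y$ have columns $f_\theta(e_i)$. The two vectors $z,z'$ entering any layer satisfy $z\cdot z'\ge0$. We claim that each hidden row $w$ can be replaced by a row $w'$ with
$$|w'|\le|w|,\qquad w'\cdot z=(w\cdot z)_+,\qquad w'\cdot z'=(w\cdot z')_+ .$$
If both products are nonnegative, keep $w$. If both are nonpositive, use zero. If $w\cdot z>0>w\cdot z'$, project $w$ onto $z'^\perp$. This does not decrease $w\cdot z$, so scaling down gives $w'$. The remaining case is symmetric. The new rows define a linear network with product $Y$, and (1) again gives (6).

**The Loss.** Choose $v_1\ge\dots\ge v_{k+2}=\rho_0^{2q}$ with $v_1+\dots+v_{k+1}=\rho^{2q}$. Define $d_i>0$ by $Ld_i^{2/L}=v_i^{1/q}$. Let
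$$\mathcal S=\Big\{\operatorname{diag}(t_id_i):t_i\ge0,\ \sum_it_i=1\Big\},\qquad\widehat{\mathscr L}=\operatorname{dist}_F(Y,\mathcal S).$$
Each $Y\in\mathcal S$ is realized by taking every $W_l=Y^{1/L}$, padded with zeros. This realization is continuous in $Y$ and has squared norm $\mathcal R(Y)=\sum_it_i^{2/L}v_i^{1/q}$.

By concavity, $\min_{\mathcal S}\mathcal R=\rho_0^2$. Together with (6) and the continuity of $\mathcal R$, this gives the first assertion for small $\epsilon$.

By Hölder's inequality and its equality case, the maximum of $\mathcal R$ on the face indexed by $I$ is $(\sum_{i\in I}v_i)^{1/q}$. The realization of $\partial\mathcal S$ is therefore a $k$-sphere of zero-loss networks of radius at most $\rho$.

**The Obstruction.** A null-homotopy of this sphere extends it to a map $\mathcal S\to M$. Compose that map with $Y$ and with the nearest-point projection onto $\mathcal S$. The result fixes $\partial\mathcal S$ pointwise, so it is onto by the no-retraction theorem. Some network in the homotopy thus has $Y$ within $\epsilon$ of the maximizer of $\mathcal R$ on $\mathcal S$. The maximum is $(\rho^{2q}+\rho_0^{2q})^{1/q}$. Now (6) proves the second assertion for small $\epsilon$, independently of the widths. ∎

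### A.4 Proof: Finite-Width Law

In hidden layer $l$, put $e_j=|w_j|^2+|u_j|^2$ and $S=\sum_je_j$, ignoring empty channels. Draw $m$ channels independently with probabilities $e_j/S$. Let $c_j$ be $S/(me_j)$ times the number of draws of $j$. Then $\mathbb Ec_j=1$ and $\sum_jc_je_j=S$. Multiplying both $w_j$ and $u_j$ by $\sqrt{1-t+tc_j}$ therefore preserves $\|\theta\|$.

The next preactivation changes by $t\sum_j(c_j-1)u_jz_j$. Since $|u_j||w_j|\le e_j/2$,
$$\mathbb E\Big\|\sum_j(c_j-1)u_jz_j\Big\|_{L^2}^2\le\frac1m\sum_j\frac S{e_j}|u_j|^2|w_j|^2\,\|z^{l-1}\|_{L^2}^2\le\frac{S^2}{4m}\|z^{l-1}\|_{L^2}^2 .$$
Fix a draw that meets this bound. By AM–GM, the output moves in $L^2$ by at most
$$\frac{BS}{2\sqrt m}\prod_{i\ne l,l+1}\|W_i\|_F\le\frac B{\sqrt m}\Big(\frac{\|\theta\|^2}L\Big)^{L/2}.$$

Do this in all $L-1$ hidden layers. The objective stays at most $\widetilde F(\theta)$, and at most $m$ nonempty channels remain in each layer. A channel can be moved to an empty position at constant $F$, using the factors $\sqrt{1-t}$ and $\sqrt t$. Move the channels of $\theta$ to the first $m$ positions. Treat $\theta'$ in the same way, using the last $m$ positions, and apply (5). ∎

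### A.5 Proof: Upper Scaling Law of Activation Energy

We use Theorem 1 of Golowich et al. (2018). It concerns scalar bias-free networks with 1-Lipschitz positively homogeneous activations and inputs of norm at most $B$. If the layers have Frobenius norm bounds with product $\Phi$, the Rademacher complexity is at most $B\Phi(1+\sqrt{2L\log2})/\sqrt n$.

After rescaling its layers, every network with $\|\theta\|^2\le R$ lies in this class with $\Phi=(R/L)^{L/2}$. On the class, the hinge is 1-Lipschitz and bounded by $1+B\Phi$. Symmetrization, contraction and McDiarmid's inequality give, with probability at least $1-\delta$,
$$\sup_{\|\theta\|^2\le R}(\mathscr L-\widehat{\mathscr L})\le\frac{2B\Phi(1+\sqrt{2L\log2})}{\sqrt n}+(1+B\Phi)\sqrt{\frac{\log(1/\delta)}{2n}}.$$
Take $R=c_1n^{1/L}$, where $c_1\le\epsilon$ is small enough that the right side is at most $\epsilon/2$ for large $n$. Put $a=\lambda R/2\le\epsilon/2$. Then $\{F<a\}\subset G$.

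Lemma 1 compresses the network of margin one to the available widths. Hence $F_*\le\lambda\rho_G^2/2$, which is less than $a$ by the assumption on $n$. In particular, near-minimizers of $F$ belong to $G$.

If $F(\theta)<a$, then $H(\theta)=0$. Otherwise, Theorem 1 for a single point and concavity give
$$H(\theta)\le\big(F(\theta)\oplus F_*\big)-F(\theta)\le\frac{F_*^q}{q\,a^{q-1}}\le\frac{\lambda\rho_G^{2q}}{2q\,R^{q-1}}.$$
Since $q-1=2/(L-2)$, the theorem follows. ∎

### A.6 Proof: Two-Sided Scaling Law of Activation Energy

The upper bound is Theorem 3 with $B=\sqrt2$ and failure probability $\delta/2$. It remains to prove part 1. All asymptotic estimates below are uniform in the widths, $\theta$, $\lambda$ and $D$. Put $r=2/(L-2)\le2$.

**Normal Form.** Let $w_j$ be the rows of $W_{L-1}$ and $u_j$ the entries of $W_L$. Define
$$E=E(\theta)=\Big(\sum_j|u_j||w_j|\Big)\,W_{L-2}\cdots W_1 .$$
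This matrix is continuous in $\theta$. If $f_\theta\ne0$, then
$$f_\theta(x)=h(Ex),\qquad h(z)=\sum_j\bar u_j(\bar w_j\cdot z)_+,\qquad|\bar w_j|=1,\quad\sum_j|\bar u_j|=1.$$
The function $h$ is 1-Lipschitz and positively homogeneous. By (1) and AM–GM,
$$\|\theta\|^2\ge L\big(\|E\|_r^r\big)^{1/q}.\tag{7}$$
Conversely, any such pair $(E,h)$ with rank at most two and two neurons is realized at width two with equality in (7). To see this, factor $E$ evenly through its singular value decomposition, give each neuron incoming and outgoing norms $|\bar u_j|^{1/2}$, and rescale the layers to equal norms.

**The Sample.** Let $I_y=\{i:y_i=y\}$, and define
$$\mu_y=\Big(I+\sum_{i\in I_y}s_is_i^\top\Big)^{-1}\sum_{i\in I_y}s_i .$$
For large $n$, with probability at least $1-\delta/2$, the identifiers are distinct, $|I_y|\asymp n$, and $|\mu_y|=O(n^{-1/2})$. For the last claim, $\sum_{I_y}s_i=O(\sqrt n)$ by centering and Chebyshev's inequality. This sum lies in the span of the support of class $y$, and on that span $n^{-1}\sum_{I_y}s_is_i^\top$ converges to a positive definite matrix. We work on this event.

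For $i\in I_y$, put $\alpha_i=1-\mu_y\cdot s_i>0$, and let $a_y=\sum_{I_y}\alpha_ix_i$. The definition of $\mu_y$ gives $\sum_{I_y}\alpha_is_i=\mu_y$. Consequently
$$a_y\cdot x_i=1\ \ (i\in I_y),\qquad|a_y|^2=\sum_{I_y}\alpha_i\asymp n,\qquad a_+\cdot a_-=\mu_+\cdot\mu_-=O(1/n).$$
Also $a_y\cdot x=\mu_y\cdot s=O(n^{-1/2})$ for every input whose identifier does not occur in $I_y$.

Let $P$ be the orthogonal projector onto $\operatorname{span}(a_+,a_-)$. These estimates give
$$|Pz|=O(1/n)\tag{8}$$
whenever $z$ is an input with a new identifier or a difference of two training inputs of the same class. Finally, put
$$A=\big(|a_+|^{2/3}+|a_-|^{2/3}\big)^{3/2}\asymp\sqrt n,$$
$$R_0=L\big(A^r+\tfrac14 3^{-r}\big)^{1/q},\qquad R_1=L\big(A^r+\tfrac12 3^{-r}\big)^{1/q}.$$
Call $\theta$ *acute* if $Ex_i\cdot Ex_j\ge0$ whenever $y_i=y_j$, and *strictly acute* if all these products are positive.

**Step 1: A Memorizing Network.** Let $\kappa_y=(|a_y|/A)^{2/3}$. Then $\kappa_++\kappa_-=1$, $\kappa_y\asymp1$, and $\sum_y|a_y|^2/\kappa_y^2=A^2$.

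Choose unit vectors $w_\pm\in\mathbb R^2$ with $w_+\cdot w_-=-\gamma$, where $\gamma=n^{-1/4}$ if $L=3$ and $\gamma=1$ if $L\ge4$. For $i\in I_y$, put $\beta_i=\mu_{-y}\cdot s_i/\kappa_{-y}=O(n^{-1/2})$. Regard $e_{\iota_i}$ as a vector in $\mathbb R^{d+D}$, and take
$$E=\sum_y\frac{w_ya_y^\top}{\kappa_y}+\gamma\sum_i\beta_i\,w_{y_i}e_{\iota_i}^\top,\qquad h(z)=\sum_yy\,\kappa_y(w_y\cdot z)_+ .$$
For $i\in I_y$ we have $Ex_i=(\kappa_y^{-1}+\gamma\beta_i)w_y+\beta_iw_{-y}$. Hence
$$w_y\cdot Ex_i=\kappa_y^{-1},\qquad w_{-y}\cdot Ex_i=-\gamma\kappa_y^{-1}+(1-\gamma^2)\beta_i<0.$$
Thus $h(Ex_i)=y_i$. The network is acute, because $Ex_i=w_y/\kappa_y+O(n^{-1/2})$.

The first sum in $E$ has squared Frobenius norm $A^2+O(1/n)$, and the second has squared norm $O(\gamma^2)$. Their inner product is
$$\gamma\sum_i\frac{\alpha_i\beta_i}{\kappa_{y_i}}=\frac{2\gamma\,\mu_+\cdot\mu_-}{\kappa_+\kappa_-}=O(1/n).$$
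So $\|E\|_F^2=A^2+O(\gamma^2)$. If $L=3$, then $r=2$ and $\gamma\to0$. If $L\ge4$, then $E$ has rank one and $r\le1$. In both cases $\|E\|_r^r=A^r+o(1)$. We obtain an acute network $\theta_M$ with zero training loss and $\|\theta_M\|^2\le R_0$.

**Step 2: Rigidity.** Suppose that $\theta$ is acute, that all training margins are at least one, and that $\|\theta\|^2<R_1$. We claim that
$$\|E\|_{\rm op}=O(\sqrt n),\qquad\min\big\{\|E(I-P)\|_F,\ \varsigma_2(E)\big\}<\tfrac13,\tag{9}$$
and that $\theta$ is strictly acute. The first estimate follows from (7).

Acuteness and $\alpha_i>0$ imply $|\sum_{i\in J}\alpha_iEx_i|\le|Ea_y|$ for every $J\subset I_y$. Apply this to the set on which a neuron is active. With $k_y=\sum_{j:\,y\bar u_j>0}|\bar u_j|$, we obtain
$$|a_y|^2=\sum_{I_y}\alpha_i\le\sum_{I_y}\alpha_i\,y\,h(Ex_i)\le k_y|Ea_y|.$$
Since $k_++k_-=1$, Hölder's inequality gives
$$\sum_y\frac{|Ea_y|^2}{|a_y|^2}\ge\sum_y\frac{|a_y|^2}{k_y^2}\ge A^2.$$
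The unit vectors $a_\pm/|a_\pm|$ have inner product $O(n^{-2})$. Therefore $\|EP\|_F^2\ge A^2(1-O(n^{-2}))$, and so $\|EP\|_F^r\ge A^r-o(1)$.

Suppose that the second estimate in (9) fails. Then $t_1=\varsigma_1^2$ and $t_2=\sum_{i\ge2}\varsigma_i^2$ are both at least $1/9$, and $t_1+t_2\ge\|EP\|_F^2+1/9$. Concavity of $t^{r/2}$ yields
$$\|E\|_r^r\ge t_1^{r/2}+t_2^{r/2}\ge\big(t_1+t_2-\tfrac19\big)^{r/2}+3^{-r}\ge A^r+3^{-r}-o(1).$$
By (7), this contradicts $\|\theta\|^2<R_1$. Hence (9) holds.

Now suppose that $Ex_i\cdot Ex_j=0$ for two examples of one class. Both vectors have length at least one, because $|h(z)|\le|z|$. The matrix $[x_i\ x_j]$ has operator norm at most two, so $\varsigma_2(E)\ge1/2$. Moreover, $|E(x_i-x_j)|\ge\sqrt2$ and $|x_i-x_j|\le\sqrt6$. By (8),
$$\|E(I-P)\|_F\ge\frac{\sqrt2-o(1)}{\sqrt6}>\frac13.$$
These two bounds contradict (9). So $\theta$ is strictly acute.

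**Step 3: The Well.** Since $R_1\asymp n^{1/L}$, we can choose $c$ so that $\lambda R_1/2\le1/n$. Let $\Omega$ be the component of $\{F<\lambda R_1/2\}$ that contains $\theta_M$.

For $\theta\in\Omega$, put $\zeta=\min\{1,\min_iy_if_\theta(x_i)\}$. Then $(1-\zeta)/n\le\widehat{\mathscr L}(\theta)<1/n$, so $\zeta>0$. The network $\theta'=\zeta^{-1/L}\theta$ has margins at least one, and
$$\frac{\lambda R_1}2>F(\theta)\ge(1-\zeta)\frac{\lambda R_1}2+\zeta\,\frac\lambda2\|\theta'\|^2 .$$
Thus $\|\theta'\|^2<R_1$.

Because $E(\theta)=\zeta E(\theta')$, Step 2 shows that every acute point of $\Omega$ is strictly acute and satisfies (9). The acute points therefore form a nonempty subset of $\Omega$ that is both open and closed. Hence (9) holds throughout $\Omega$.

**Step 4: The Well Misses $G$.** Let $\theta\in\Omega$. Suppose first that $\|E(I-P)\|_F<1/3$. By (8), every input with a new identifier has $|f_\theta(x)|\le\sqrt2/3+o(1)$. Such inputs have probability at least $1-n/D$. Since $\sqrt2/3<1/2$, we get $\mathscr L(\theta)>1/2$.

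Otherwise $\varsigma_2(E)<1/3$. Let $E_1$ be a best rank-one approximation of $E$, with unit left singular vector $v$. Both classes have the same mean $\bar x$, and $|\bar x|=D^{-1/2}$. Write $E_1(x-\bar x)=\xi v$. Then $\mathbb E[\xi\mid y]=0$ and
$$|f_\theta(x)-h(\xi v)|\le\sqrt2/3+o(1).$$
Homogeneity and centering give
$$\mathbb E[h(\xi v)\mid y]=\big(h(v)+h(-v)\big)\,\mathbb E[\xi_+\mid y].$$
For at least one label $y$, the product of this quantity with $y$ is nonpositive. The conditional hinge loss of that class is at least $1-\sqrt2/3-o(1)>1/2$. Hence $\mathscr L(\theta)>\epsilon$ in this case too.

**Conclusion.** Every path from $\theta_M$ to $G$ must leave $\Omega$. By the mean value theorem,
$$H(\theta_M)\ge\frac\lambda2(R_1-R_0)\asymp\lambda A^{r(1/q-1)}\asymp\lambda\,n^{-\frac2{L(L-2)}}.\qquad∎$$

### A.7 Proof: Scaling Law of Solution Transition Time

Let $p$ be the number of parameters, let $T\le1$, and put $d\pi=e^{-F/T}d\theta$. The total mass of $\pi$ is bounded uniformly in $T$. Since $F$ is locally Lipschitz, we define (3) by the Dirichlet form $T\int|\nabla g|^2d\pi$. The resulting diffusion is conservative and $\pi$-symmetric, and it solves (3) weakly from any absolutely continuous initial law (Fukushima et al., 2011).

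Let $\nu$ be the Gaussian initial law, and fix $\varepsilon>0$. Constants denoted $C$ below do not depend on $T$.

**Upper Bound.** Homogeneity of the network and convexity of the hinge give $\theta\cdot\nabla F\ge\lambda\|\theta\|^2-L$ almost everywhere. For $g\in C_c^\infty$, integration by parts yields
$$\int g^2(\theta\cdot\nabla F-pT)\,d\pi=2T\!\int g\,\theta\cdot\nabla g\,d\pi\le\int\Big(\frac\lambda2\|\theta\|^2g^2+\frac2\lambda|\nabla g|^2\Big)d\pi .$$
Let $\mathcal B=\{\lambda\|\theta\|^2/2\le L+p+1\}$. It follows that
$$\int_{\mathcal B^c}g^2\,d\pi\le(L+p)\int_{\mathcal B}g^2\,d\pi+\frac2\lambda\int|\nabla g|^2\,d\pi.\tag{10}$$

Each $\theta\in\mathcal B$ has a polygonal path to $G$ on which $F<F(\theta)+\Delta+\varepsilon$. Since $G$ is open, translates of this path have the same property for all starting points in a small closed ball around $\theta$. Cover $\mathcal B$ by finitely many such balls, and let $G_0\subset G$ be the compact set of all endpoints.

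Suppose that $g$ vanishes on $G_0$. Express $g$ at each starting point as an integral of $\nabla g$ along its path. Apply Cauchy–Schwarz and integrate over the balls. Translations preserve Lebesgue measure, so with (10) we get
$$\int g^2\,d\pi\le Ce^{(\Delta+\varepsilon)/T}\int|\nabla g|^2\,d\pi .$$
The semigroup killed on $G_0$ therefore decays in $L^2(\pi)$ at rate at least $\omega=Te^{-(\Delta+\varepsilon)/T}/C$. In particular, $\int\mathbb P_\theta(\tau_G>t)\,d\pi\le Ce^{-\omega t}$.

On $\{F\le\omega Tt/2\}$ we have $d\nu\le Ce^{\omega t/2}d\pi$. Hence
$$\mathbb P_\nu(\tau_G>t)\le\nu(F>\omega Tt/2)+Ce^{-\omega t/2}.$$
Since $\int F\,d\nu<\infty$, integration in $t$ gives $\mathbb E\tau_G\le C/(\omega T)$. Thus $\limsup_{T\to0} T\log\mathbb E\tau_G\le\Delta$.

**Lower Bound.** Fix $\bar\theta$ with $H(\bar\theta)>3\varepsilon$, and put $b=F(\bar\theta)+H(\bar\theta)$. The component $\Omega'$ of $\{F<b\}$ containing $\bar\theta$ is bounded and misses $G$.

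Choose $\chi\in C_c^\infty(\Omega')$ with values in $[0,1]$, equal to one near the compact set $\Omega'\cap\{F\le b-\varepsilon\}$. Let $\mathcal A$ be the generator of (3). Then $\mathcal A\chi$ is bounded uniformly in $T$, and it is supported in a bounded set on which $F\ge b-\varepsilon$.

Let $\nu_0$ be uniform on a small ball around $\bar\theta$ on which $F<F(\bar\theta)+\varepsilon$. Then $\nu_0\le Ce^{(F(\bar\theta)+\varepsilon)/T}\pi$. By invariance of $\pi$, the law of the process obeys the same bound at all times. For the exit time $\tau'$ from $\Omega'$, Dynkin's formula gives
$$\mathbb P_{\nu_0}(\tau'\le t)\le\int_0^t\mathbb E_{\nu_0}|\mathcal A\chi(\theta_u)|\,du\le Ct\,e^{-(H(\bar\theta)-2\varepsilon)/T}.$$
At $t=e^{(H(\bar\theta)-3\varepsilon)/T}$, this tends to zero. The Gaussian law $\nu$ dominates a fixed positive multiple of $\nu_0$, so
$$\liminf_{T\to0}T\log\mathbb E\tau_G\ge H(\bar\theta)-3\varepsilon.$$
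When $\Delta>0$, let $\varepsilon\to0$ and take the supremum over $\bar\theta$. Theorems 3 and 4 then give Theorem 5.

Finally, the same exit estimate applies with $\bar\theta=\theta_M$ and $b=\lambda R_1/2$. Its domain is then the well $\Omega$ of Appendix A.6, where all training margins are positive. This proves the assertion that follows Theorem 5. ∎
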